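# Exploration-Free Contextual Bandits with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastani, Bayati and Khosravi (2021) proved that a greedy least squares policy has regret $O(d^3(\log d)^{3/2}\log T)$ in two-armed contextual bandits whose $d$-dimensional contexts satisfy a margin condition and covariate diversity. We determine the correct coefficient of $\log T$ for the same algorithm under the same assumptions. If the contexts have a density, the coefficient is $O(d)$, and no policy can improve on this order. If the arms are exactly tied with probability $p$, the greedy policy has worst-case coefficient of order $d(1+dp)$, while the minimax coefficient remains of order $d$. For well-conditioned or nearly symmetric contexts without ties, we prove regret $O(d\log T)$ at every horizon. For general contexts our bound contains an additive term of order $d^2\log d$, and we show that a term of order $d^{5/3}$ is unavoidable for the greedy policy. The upper bounds require no smoothness of the context distribution and only four moments of the noise.

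## 1. Introduction

A physician who selects treatments from patient records, or a platform that selects offers from browsing histories, may be unwilling to experiment on the people being served. The simplest alternative is to act greedily: fit a regression for each action, and always take the action with the best prediction. Such applications usually involve many covariates. It therefore matters how the cost of forgoing exploration grows with their number $d$.

The standard model is the linear contextual bandit, in which arm $i$ yields mean reward $X_t^\top\beta_i$ for an individual with context $X_t\in\mathbb R^d$. Bastani, Bayati and Khosravi (2021), henceforth BBK, identified a *covariate diversity* condition under which the two-armed greedy policy has logarithmic regret. Their Theorem 1 gives the rate $d^3(\log d)^{3/2}\log T$ for typical context distributions. They observe that this exceeds the guarantee for a forced-sampling algorithm by a factor of $d$.

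We show that the coefficient of $\log T$ is in fact linear in $d$ whenever exact ties between the arms have probability zero. The main obstacle is that the greedy policy selects its own training data. With independent data, the least squares prediction at a given context has error of order $\sqrt{d/t}$. With adaptively selected data the error can be $\sqrt d$ times larger, which leads to regret $d^2\log T$.

We overcome this by comparing the greedy estimate with an estimate fitted to the rounds that an oracle would have assigned to the arm. The two samples differ only at ties and mistakes, and we bound the effect of adaptivity in terms of those rounds. Mistakes become rare, but ties do not. We then show that ties really do harm the greedy policy, although a tied round incurs no regret itself.

### 1.1. Related Literature

The rates quoted in this section use the standard scaling of §2.2.

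*Logarithmic Regret.* Goldenshluger and Zeevi (2013) obtained regret $O(d^3\log T)$ by forced sampling, and Bastani and Bayati (2020) improved this to $O(d^2(\log d)^{3/2}\log T)$. The work closest to ours, apart from BBK, is Song and Zhou (2022). Their truncated LinUCB algorithm has regret $O(d^2\log(2d)\log T)$, and they remark that this may not be tight. They obtain $O(d\log T)$ and a matching lower bound in a low-dimensional regime, under an extra condition that bounds regret by the squared Euclidean estimation error with a dimension-free constant. That condition holds, for example, for well-conditioned log-concave contexts. We do not assume it. All of these algorithms explore, and in return they do not need covariate diversity.

*Greedy Algorithms.* Kannan et al. (2018), Sivakumar et al. (2020) and Raghavan et al. (2023) study greedy policies with Gaussian perturbations of the contexts. Kim and Oh (2024) prove polylogarithmic regret in a shared-parameter model, under a bound on the gradient of the log-density. Their analysis, like that of BBK, passes through the Euclidean error of the estimate. Under the assumptions used here, that route loses a factor of $d$.

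*Adaptive Least Squares.* Comparing an adaptive design with a nonadaptive one is in the spirit of the stability condition of Lai and Wei (1982). Specially designed sampling rules can inflate the error in a single direction by $\sqrt d$ (Lattimore 2023, Lin et al. 2023, Khamaru et al. 2025). Our lower bounds show that the greedy rule produces this effect by itself under covariate diversity. The mechanism is a multivariate form of the negative bias studied by Nie et al. (2018). One can avoid adaptivity by splitting or batching the data (Auer 2002, Han et al. 2020), but this changes the algorithm. We use that idea only as a benchmark, in Proposition 1.

### 1.2. Main Contributions and Organization of the Paper

Section 2 gives the model. In §3 we bound the regret of the unmodified greedy policy under the assumptions of BBK (Theorem 1). Without ties, the bound is $O(d\log T+d^2\log d)$. It improves to $O(d\log T)$ for well-conditioned or nearly symmetric contexts (Theorem 2 and Corollary 1).

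In §4 we show that the leading term is optimal among all policies (Theorem 3). We also show that the dependence on ties is sharp for the greedy policy (Theorem 4), and that the additive term cannot be dropped (Theorem 5). Section 5 lists the gaps that remain.

## 2. Problem Formulation

There are two arms, with unknown parameters $\beta_1,\beta_2\in\mathbb R^d$. In round $t$ the decision-maker sees $X_t\sim p_X$, selects an arm $\pi_t$, and observes $X_t^\top\beta_{\pi_t}+\varepsilon_{\pi_t,t}$. The triples $(X_t,\varepsilon_{1,t},\varepsilon_{2,t})$ are independent across rounds, and for some $\sigma>0$,
$$\mathbb E[\varepsilon_{i,t}\mid X_t]=0,\qquad \mathbb E[\varepsilon_{i,t}^4\mid X_t]\le16\sigma^4 .$$
This includes centered $\sigma$-subgaussian noise. The law $p_X$ may be continuous, discrete or mixed.

Write $\Delta=X^\top(\beta_1-\beta_2)$ for $X\sim p_X$, and $\Delta_t$ for its value in round $t$. Round $t$ is a *tie* if $\Delta_t=0$. It is a *mistake*, an event denoted by $M_t$, if the strictly worse arm is played. The regret is
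$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=\mathbb E\big[|\Delta_t|\mathbf 1_{M_t}\big].$$

*Additional Notation.* Norms are Euclidean or operator norms, and $\|x\|_V^2=x^\top Vx$. The standard basis is $e_1,\dots,e_d$, and $x^{(k)}$ is the $k$th coordinate of $x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1. Assumptions

We use the three assumptions of BBK.

**Assumption 1 (Parameter Set).** $\|X\|\le x_{\max}$ almost surely, and $\|\beta_i\|\le b_{\max}$ for $i=1,2$.

**Assumption 2 (Margin Condition).** $\mathbb P(0<|\Delta|\le h)\le C_0h$ for all $h>0$.

**Assumption 3 (Covariate Diversity).** For some $\lambda_0>0$ and all $u\in\mathbb R^d$, $\ \mathbb E[XX^\top\mathbf 1\{X^\top u\ge0\}]\succeq\lambda_0I$.

Our bounds are expressed through
$$\kappa=\frac{x_{\max}^2}{\lambda_0},\qquad \rho=\frac{\|\mathbb E XX^\top\|}{\lambda_0},\qquad p_0=\mathbb P(\Delta=0),\qquad \bar\Delta=\mathbb E|\Delta|.$$
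We always have $\kappa\ge d$, $1\le\rho\le\kappa$ and $\bar\Delta\le2b_{\max}x_{\max}$. If $p_X$ has a Lebesgue density, as in the formulation of BBK, then either $p_0=0$ or $\beta_1=\beta_2$. In the latter case there is no regret.

Assumption 2 implies
$$\mathbb E\big[\mathbf 1\{\Delta\ne0\}\min\{1,h^2/\Delta^2\}\big]=\int_0^1\mathbb P\big(0<|\Delta|<h/\sqrt y\big)\,dy\le2C_0h.\tag{1}$$

### 2.2. Examples and Standard Scaling

If $p_X$ is symmetric about the origin, Assumption 3 holds with $\lambda_0=\lambda_{\min}(\mathbb EXX^\top)/2$. The uniform distributions on a centered ball, on $[-1,1]^d$ and on $\{\pm1\}^d$ then have $\kappa=2(d+2)$, $6d$ and $2d$, respectively. All three have $\rho=2$.

By the *standard scaling* we mean that $\kappa\asymp d$ and that $C_0$, $\sigma$ and $\bar\Delta$ are of constant order.

Ties occur naturally with discrete covariates. For contexts uniform on $\{\pm1\}^d$ and $\beta_1-\beta_2=e_1+e_2$, we have $p_0=1/2$.

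## 3. Greedy Bandit

### 3.1. Algorithm

We study Algorithm 1 of BBK without modification.

> **Greedy Bandit.** Start from $\hat\beta_{1,0}=\hat\beta_{2,0}=0$. In round $t$, play the arm $i$ maximizing $X_t^\top\hat\beta_{i,t-1}$, using a fair coin if the predictions are equal. Let $\hat\beta_{i,t}$ be the ordinary least squares (OLS) fit to all observations of arm $i$ if their Gram matrix is invertible, and zero otherwise.

### 3.2. Performance of Greedy Bandit

Define
$$d_*=d\log(1+\kappa/d),\qquad \tau=\kappa\max\{1,C_0^2\sigma^2\},\qquad \ell_T=\log(e+T/\tau).$$
Note that $d\log2\le d_*\le\kappa$, and that $\ell_T\lesssim\log T$ for $T\ge2$.

**Theorem 1.** *Under Assumptions 1–3, for every $T$ the Greedy Bandit satisfies*
$$R_T\lesssim C_0\sigma^2\kappa\,\min\Big\{(1+\kappa p_0)\,\ell_T+d_*\log(2\kappa),\ \ d_*\ell_T\Big\}+\bar\Delta\,\kappa\log(2d).$$

In this notation, the coefficient of $\log T$ in Theorem 1 of BBK is of order $C_0\sigma^2\kappa^2d(\log2d)^{3/2}$. For contexts with a density, ours is $C_0\sigma^2\kappa$. Up to an absolute constant, our bound is never larger than theirs, with or without ties.

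The next result removes the additive term $d_*\log(2\kappa)$ when $\rho$ is bounded.

**Theorem 2.** *Under Assumptions 1–3, if $p_0=0$, then for every $T$ the Greedy Bandit satisfies*
$$R_T\lesssim\rho^2C_0\sigma^2\kappa\,\ell_T+\bar\Delta\,\kappa\log(2d).$$

Since also $R_T\le\bar\Delta T$, under the standard scaling with bounded $\rho$ this gives $R_T\lesssim d\log T$ for all $T\ge2$. Bounded $\rho$ can be replaced by approximate symmetry, a condition of the kind used in Lemma 1 of BBK and by Oh et al. (2021).

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $p_0=0$, and that $\mathbb P(-X\in B)\le a\,\mathbb P(X\in B)$ for all Borel sets $B$. Then*
$$R_T\lesssim a^3\big(C_0\sigma^2\kappa\,\ell_T+\bar\Delta\,\kappa\log(2d)\big).$$

*Proof.* Let $\Sigma=\mathbb EXX^\top$. The hypothesis gives $a\ge1$ and $\Sigma\preceq(1+a)\mathbb E[XX^\top\mathbf 1\{X^\top u\ge0\}]$ for all $u$. Replacing $X$ by $\Sigma^{-1/2}X$ and $\beta_i$ by $\Sigma^{1/2}\beta_i$ changes neither the rewards nor the greedy decisions. The new contexts have squared norm at most $\kappa$, diversity constant $1/(1+a)$, and $\rho=1+a$. Apply Theorem 2. ∎

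### 3.3. Proof of Theorem 1

**Notation.** Rescale contexts and parameters so that $\lambda_0=1$. Then $\|X\|^2\le\kappa$ and $\mathbb EXX^\top\preceq\rho I$. Put
$$\eta_t=\sigma\sqrt{\kappa/t},\qquad t_0=\kappa\log(2d).$$
For a set $B$ of rounds, let $V(B)=\sum_{s\in B}X_sX_s^\top$ and $\xi_i(B)=\sum_{s\in B}X_s\varepsilon_{i,s}$. Among the first $t$ rounds, let $S_{i,t}$ be those in which arm $i$ is played, $A_{i,t}$ those in which it is strictly better, and $\mathcal T_t$ the ties. Let $\mathcal X$ be the $\sigma$-algebra generated by all contexts.

**Proof Strategy.** Lemmas 1 and 2 give a preliminary bound that loses a factor $d_*$. Lemma 3 shows that an oracle estimator based on $A_{i,t}$ has prediction error of order $\eta_t$. The main step is Lemma 4, which bounds the difference between the greedy and oracle errors in terms of ties and mistakes. The preliminary bound then shows that the contribution of mistakes eventually becomes negligible.

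Let $G_t$ be the event that, for $i=1,2$,
$$V(S_{i,t})\succeq\tfrac t4I,\qquad V(A_{i,t}\cup\mathcal T_t)\succeq\tfrac t4I,\qquad V(\{1,\dots,t\})\preceq2\rho tI.$$
Set $\delta_t=\mathbb P(G_t^c)$ and $\delta_0=1$. The first lemma follows the eigenvalue argument of BBK.

**Lemma 1.** *We have $\delta_t\le5d\,e^{-t/(14\kappa)}$. Consequently $\sum_{t\ge0}\delta_t\le\sum_{t\ge0}\delta_t^{1/2}\lesssim t_0$.*

*Proof.* Given the past, each arm is played with probability at least $1/2$ at every point of some closed half-space through the origin. By Assumption 3, the increments of $V(S_{i,t})$ therefore have conditional mean at least $I/2$. The same holds for $V(A_{i,t}\cup\mathcal T_t)$, by taking $u=\pm(\beta_1-\beta_2)$. Now apply the matrix Chernoff bounds of Appendix A to the five inequalities. ∎

We will repeatedly use the fact that a mistake in round $t+1$ forces
$$0<|\Delta_{t+1}|\le\sum_{i=1}^2\big|X_{t+1}^\top(\hat\beta_{i,t}-\beta_i)\big|.\tag{2}$$
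Since $X_{t+1}$ is independent of $G_t$, the event $G_t^c$ contributes at most $\bar\Delta\delta_t$ to $r_{t+1}$.

**Lemma 2.** *For $t\ge1$ we have $\mathbb E[\|\hat\beta_{i,t}-\beta_i\|^2\mathbf 1_{G_t}]\lesssim\sigma^2d_*/t$. Moreover,*
$$r_{t+1}\lesssim\bar\Delta\delta_t+\min\Big\{C_0d_*\eta_t^2,\ \sigma\sqrt{\rho d_*/t}\Big\},\qquad \mathbb P(M_{t+1})\lesssim\delta_t+C_0\sqrt{d_*}\,\eta_t.$$

*Proof.* We use the potential argument of Lai and Wei (1982). Fix $i$ and $t$, and write $\Lambda_s=tI+V(S_{i,s})$ and $\xi_s=\xi_i(S_{i,s})$. Since $\Lambda_s\succeq\Lambda_{s-1}$,
$$\|\xi_s\|^2_{\Lambda_s^{-1}}\le\|\xi_{s-1}\|^2_{\Lambda_{s-1}^{-1}}+\mathbf 1\{\pi_s=i\}\Big(2\varepsilon_{i,s}X_s^\top\Lambda_s^{-1}\xi_{s-1}+\varepsilon_{i,s}^2\|X_s\|^2_{\Lambda_s^{-1}}\Big).$$
The cross term has mean zero. When $\pi_s=i$,
$$\|X_s\|^2_{\Lambda_s^{-1}}=1-\frac{\det\Lambda_{s-1}}{\det\Lambda_s}\le\log\frac{\det\Lambda_s}{\det\Lambda_{s-1}}.$$
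Summing and using $\operatorname{tr}V(S_{i,t})\le\kappa t$ gives $\mathbb E\|\xi_t\|^2_{\Lambda_t^{-1}}\le4\sigma^2d_*$. On $G_t$ we have $V(S_{i,t})^{-2}\preceq(20/t)\Lambda_t^{-1}$, which proves the first claim.

Let $N=\mathbf 1_{G_t}\sqrt\kappa\sum_i\|\hat\beta_{i,t}-\beta_i\|$. This variable is independent of $X_{t+1}$, and $\mathbb EN^2\lesssim d_*\eta_t^2$. By (2), a mistake on $G_t$ requires $0<|\Delta_{t+1}|\le N$. Assumption 2 bounds its probability by $C_0\mathbb EN$ and its expected cost by $C_0\mathbb EN^2$. The other regret bound follows by taking expectations in (2) and using $\mathbb E|X^\top v|\le\sqrt\rho\,\|v\|$. ∎

In particular, the early rounds satisfy
$$\sum_{0\le t\le\tau}r_{t+1}\lesssim\bar\Delta t_0+C_0\sigma^2\sqrt{\rho\,d_*\kappa}.\tag{3}$$
To see this, use $r_{t+1}\le\bar\Delta$ if $\tau=\kappa$. Otherwise sum the bound containing $\sigma\sqrt{\rho d_*/t}$.

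We now define the oracle error. In the presence of ties $V(A_{i,t})$ may be singular, so we truncate its spectrum. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue below $t/8$. Let $V(A_{i,t})^\dagger$ be its inverse on the remaining eigenspaces, and zero on the range of $\Pi$. Define
$$g_{i,t}=V(A_{i,t})^\dagger\,\xi_i(A_{i,t}),\qquad b_{i,t}=\hat\beta_{i,t}-\beta_i-g_{i,t}.$$
These vectors involve unobserved noise and serve only for the analysis. Both are independent of $X_{t+1}$.

**Lemma 3.** *For every $s$, $\ \mathbb E[(X_s^\top g_{i,t})^4\mid\mathcal X]\lesssim\eta_t^4$. Consequently,*
$$\mathbb E\Big[|\Delta_{t+1}|\,\mathbf 1\big\{|X_{t+1}^\top g_{i,t}|\ge|\Delta_{t+1}|/4\big\}\Big]\lesssim C_0\eta_t^2.\tag{4}$$

*Proof.* Given $\mathcal X$, the set $A_{i,t}$ is fixed and $X_s^\top g_{i,t}=\sum_kc_k\varepsilon_{i,k}$ is a sum of independent centered variables. The coefficients satisfy $\sum_kc_k^2=X_s^\top V(A_{i,t})^\dagger X_s\le8\kappa/t$. The fourth moment is at most $48\sigma^4(\sum_kc_k^2)^2\lesssim\eta_t^4$.

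By Markov's inequality, the left side of (4) is at most a constant times
$$\mathbb E\big[|\Delta|\min\{1,\eta_t^4/\Delta^4\}\big]\le\eta_t\,\mathbb E\big[\mathbf 1\{\Delta\ne0\}\min\{1,\eta_t^2/\Delta^2\}\big].$$
Now apply (1). ∎

**Lemma 4.** *Fix $i$ and $t$, and let $\Gamma_s=1+(X_s^\top g_{i,t})^2/\eta_t^2$. Then $\mathbb E[\Gamma_s^2\mid\mathcal X]\lesssim1$, and*
$$\mathbb E\big[\|b_{i,t}\|^2\mathbf 1_{G_t}\big]\lesssim\eta_t^2\Big(p_0+\frac\rho t\sum_{s=1}^t\mathbb E[\mathbf 1_{M_s}\Gamma_s]\Big).$$

*Proof.* The first claim follows from Lemma 3. Drop the indices $i,t$ and write $V=V(S)$. On $G_t$ we have $V(\hat\beta-\beta)=\xi(S)$, while $V(A)g=(I-\Pi)\xi(A)$. Hence
$$Vb=[\xi(S)-\xi(A)]+\Pi\xi(A)-V(S\setminus A)g+V(A\setminus S)g.$$
If $V(B)\preceq cV$, then $\|V(B)g\|_{V^{-1}}^2\le c\,g^\top V(B)g$. On $G_t$ we may take $c=1$ for $B=S\setminus A$ and $c=8\rho$ for $B=A\setminus S$. Therefore
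$$\|b\|_V^2\lesssim\frac{\|\xi(S)-\xi(A)\|^2}t+\frac{\|\Pi\xi(A)\|^2}t+\sum_{s\in S\setminus A}(X_s^\top g)^2+\rho\sum_{s\in A\setminus S}(X_s^\top g)^2.\tag{5}$$
Every round in $S\setminus A$ is a tie or a mistake, and every round in $A\setminus S$ is a mistake. We bound the expectations of the terms in (5).

*First term.* Membership of round $s$ in $S$ and $A$ is decided before its noise is drawn. Thus $\xi(S)-\xi(A)$ is a sum of martingale differences, and
$$\frac1t\,\mathbb E\|\xi(S)-\xi(A)\|^2\lesssim\eta_t^2\Big(tp_0+\sum_{s\le t}\mathbb P(M_s)\Big).$$

*Second term.* The event $\{V(A\cup\mathcal T)\succeq tI/4\}$ contains $G_t$ and is $\mathcal X$-measurable. On this event,
$$\operatorname{tr}(\Pi V(A))\le\frac t8\operatorname{rank}\Pi\le\operatorname{tr}(\Pi V(\mathcal T))\le\kappa|\mathcal T|.$$
Since $\mathbb E[\|\Pi\xi(A)\|^2\mid\mathcal X]\le4\sigma^2\operatorname{tr}(\Pi V(A))$, this term contributes at most $4\eta_t^2tp_0$.

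*Last two terms.* The set of ties is $\mathcal X$-measurable, so by Lemma 3 the ties contribute $O(\eta_t^2tp_0)$. The mistakes contribute at most $\rho\eta_t^2\sum_s\mathbb E[\mathbf 1_{M_s}\Gamma_s]$.

The lemma follows because $\|b\|^2\le(4/t)\|b\|_V^2$ on $G_t$. ∎

*Proof of Theorem 1.* Since $\rho\le\kappa$, the rounds in (3) cost $O(\bar\Delta t_0+C_0\sigma^2\kappa d_*)$. For $t>\tau$, Lemma 2 gives
$$r_{t+1}\lesssim\bar\Delta\delta_t+C_0\sigma^2\kappa d_*/t.$$
Summing proves the bound containing $d_*\ell_T$. It also shows that all rounds with $t\le\kappa^9\tau$ together cost $O(\bar\Delta t_0+C_0\sigma^2\kappa d_*\log(2\kappa))$.

Now let $t>\kappa^9\tau$. Note that $C_0\sqrt{d_*}\,\eta_s\le\sqrt{\kappa\tau/s}$. The Cauchy–Schwarz inequality and Lemmas 1 and 2 give
$$\frac1t\sum_{s\le t}\mathbb E[\mathbf 1_{M_s}\Gamma_s]\lesssim\frac1t\sum_{s\le t}\mathbb P(M_s)^{1/2}\lesssim\frac{t_0}t+\Big(\frac{\kappa\tau}t\Big)^{1/4}\lesssim\kappa^{-2}.$$
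By Lemma 4, $\ \kappa\,\mathbb E[\|b_{i,t}\|^2\mathbf 1_{G_t}]\lesssim\eta_t^2(1+\kappa p_0)$.

By (2), a mistake in round $t+1$ requires one of the four numbers $|X_{t+1}^\top g_{i,t}|$, $|X_{t+1}^\top b_{i,t}|$ to be at least $|\Delta_{t+1}|/4$. The cases involving $g_{i,t}$ are covered by (4). A case involving $b_{i,t}$ requires $|\Delta_{t+1}|\le4\sqrt\kappa\,\|b_{i,t}\|$. By Assumption 2, its expected cost on $G_t$ is at most $16C_0\kappa\,\mathbb E[\|b_{i,t}\|^2\mathbf 1_{G_t}]$. Therefore
$$r_{t+1}\lesssim\bar\Delta\delta_t+C_0\sigma^2\kappa(1+\kappa p_0)/t,$$
and summing over $t$ completes the proof. ∎

### 3.4. Proof of Theorem 2

Lemma 4 bounds the remainder $b_{i,t}$ by past mistakes. Conversely, when $\rho$ is bounded, a small remainder can cause only a few new mistakes. We combine these facts in a recursion.

Let $h_t=L\rho\eta_t$, where $L\ge1$ is an absolute constant chosen below. Define a weighted mistake probability by
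$$\omega_t=\max\{1,\Delta_{t+1}^2/h_t^2\},\qquad\psi_t=\mathbb E[\mathbf 1_{M_{t+1}\cap G_t}\,\omega_t].$$
Then $r_{t+1}\le\bar\Delta\delta_t+h_t\psi_t$. Until $L$ is chosen, implied constants do not depend on it.

Contexts with $|\Delta_{t+1}|\le h_t$ contribute at most $C_0h_t$ to $\psi_t$. For the other contexts we use the four cases from the preceding proof. By Lemma 3 and (1), a case involving $g_{i,t}$ contributes at most a constant times
$$\mathbb E\Big[\mathbf 1\{|\Delta|>h_t\}\,\frac{\Delta^2}{h_t^2}\cdot\frac{\eta_t^4}{\Delta^4}\Big]\le2C_0h_t.$$
In a case involving $b_{i,t}$ we have $\omega_t\le16(X_{t+1}^\top b_{i,t})^2/h_t^2$, so the contribution is at most $16\rho\,\mathbb E[\|b_{i,t}\|^2\mathbf 1_{G_t}]/h_t^2$. Lemma 4 with $p_0=0$ now gives
$$\psi_t\lesssim C_0h_t+\frac1{L^2t}\max_i\sum_{s=0}^{t-1}\mathbb E[\mathbf 1_{M_{s+1}}\Gamma_{s+1}].\tag{6}$$

The inequality $\Gamma\le\omega+\Gamma^2/\omega$ shows that, for $s\ge1$,
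$$\mathbf 1_{M_{s+1}}\Gamma_{s+1}\le\mathbf 1_{G_s^c}\Gamma_{s+1}+\mathbf 1_{M_{s+1}\cap G_s}\,\omega_s+\Gamma_{s+1}^2/\omega_s.$$
The weight $\omega_s$ is $\mathcal X$-measurable, and $\mathbb E[1/\omega_s]\le2C_0h_s$ by (1). So the right side has expectation $O(\delta_s^{1/2}+\psi_s+C_0h_s)$. The term $s=0$ in (6) is $O(1)=O(\delta_0^{1/2})$. Also,
$$\sum_{0\le s<t}\delta_s^{1/2}\lesssim\min\{t,t_0\}\le t^{1/4}t_0^{3/4},\qquad\sum_{1\le s<t}h_s\le2th_t.$$
For a sufficiently large absolute constant $L$, inequality (6) therefore yields
$$\psi_t\le\alpha_t+\frac1{8t}\sum_{1\le s<t}\psi_s,\qquad\alpha_t=C\,C_0h_t+(t_0/t)^{3/4},$$
with $C$ absolute. Since $\sum_{1\le s<t}\alpha_s\le4t\alpha_t$, induction gives $\psi_t\le2\alpha_t$. Hence
$$\sum_{\max\{\tau,t_0\}<t<T}h_t\psi_t\lesssim\rho^2C_0\sigma^2\kappa\,\ell_T+\rho\sigma\sqrt{\kappa t_0}.$$

Because $p_0=0$, Markov's inequality and Assumption 2 give $1/2\le\mathbb P(|\Delta|\le2\bar\Delta)\le2C_0\bar\Delta$. Thus
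$$\rho\sigma\sqrt{\kappa t_0}\le2\sqrt{\rho^2C_0\sigma^2\kappa\cdot\bar\Delta t_0}\le\rho^2C_0\sigma^2\kappa+\bar\Delta t_0.$$
Finally, the rounds with $t\le t_0$ and the events $G_t^c$ cost $O(\bar\Delta t_0)$. The rounds with $t\le\tau$ are covered by (3) and $d_*\le\kappa$. ∎

## 4. Lower Bounds

Fix $d\ge3$, $\kappa\ge100d$ and $C_0,\sigma>0$. Let $\mathcal I(p)$ be the class of instances with $p_0\le p$ that satisfy Assumptions 1–3 with
$$x_{\max}=1,\qquad\lambda_0=1/\kappa,\qquad b_{\max}=3\sqrt d/C_0.$$
After rescaling the contexts to $x_{\max}=\sqrt d$, the parameter bound becomes $3/C_0$. The three theorems of this section are proved in Appendix B.

### 4.1. Arbitrary Policies

**Theorem 3.** *For every policy and every $T$,*
$$\sup_{\mathcal I(0)}R_T\ge\frac{C_0\sigma^2\kappa}{96}\log\Big(1+\frac{Td^2}{C_0^2\sigma^2\kappa^3}\Big).$$
*The bound holds already for symmetric contexts with $\bar\Delta\le3/C_0$.*

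Thus the coefficient $C_0\sigma^2\kappa$ in Theorem 1 is optimal in all three parameters. Under the standard scaling, Corollary 1 matches Theorem 3 up to a constant for all $T\ge d^2$. A lower bound of order $d\log T$ was first proved by Song and Zhou (2022). Theorem 3 records the dependence on the constants in Assumptions 1–3, using the van Trees approach of Goldenshluger and Zeevi (2013).

Ties do not change the minimax coefficient, as the familiar device of batching shows. Let epoch $k$ consist of the rounds in $[2^k,2^{k+1})$. Consider the policy that acts greedily using OLS fits from the preceding epoch alone, with estimate zero when a fit is unavailable.

**Proposition 1.** *Under Assumptions 1–3, this policy has $R_T\lesssim C_0\sigma^2\kappa\log(2T)+\bar\Delta\kappa\log(2d)$, for any $p_0$.*

*Proof.* Normalize $\lambda_0=1$ and let $n=2^k$. As in Lemma 1, both Gram matrices from epoch $k$ dominate $nI/4$, except with probability at most $2de^{-n/(14\kappa)}$. Condition on all contexts, all coin flips, and the noise before epoch $k$. The assignments in epoch $k$ are then fixed, so on the event just described the proof of Lemma 3 applies to the actual OLS errors. Epoch $k+1$ therefore costs
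$$O\big(C_0\sigma^2\kappa+\bar\Delta\,n\min\{1,2de^{-n/(14\kappa)}\}\big).$$
Sum over $k$. ∎

### 4.2. Greedy Bandit

Both additional terms in Theorem 1 reflect the actual behavior of the Greedy Bandit.

**Theorem 4.** *For every $p\in[0,1]$, the Greedy Bandit satisfies*
$$\liminf_{T\to\infty}\frac{\sup_{\mathcal I(p)}R_T}{\log T}\gtrsim C_0\sigma^2\kappa\min\{d,\,1+\kappa p\}.$$

This matches Theorem 1 up to a constant whenever $p\le d/\kappa$, and for all $p$ when $\kappa\asymp d$. Under the standard scaling, the worst-case coefficient of the Greedy Bandit is therefore of order $d(1+dp)$. It has the minimax order exactly when $p=O(1/d)$.

**Theorem 5.** *Suppose that $d$ exceeds a sufficiently large absolute constant, that $100d\le\kappa\le d^2$, and that $C_0\sigma\ge\kappa^2$. Then there are an instance in $\mathcal I(0)$ and a horizon $T\le d\tau$ at which the Greedy Bandit has*
$$R_T\gtrsim C_0\sigma^2\kappa\min\{d,\kappa^{2/3}\}.$$

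At this horizon, $C_0\sigma^2\kappa\ell_T+\bar\Delta\kappa\log(2d)$ is only $O(C_0\sigma^2\kappa\log d)$. Hence the additive term in Theorem 1 cannot be deleted, and Theorem 2 cannot hold with a constant independent of $\rho$. For $d^{3/2}\le\kappa\le d^2$, the additive term is sharp up to a factor $O(\log^2d)$.

**Proof Strategy.** Both constructions use random sign vectors in $m$ coordinates, with a slightly biased first coordinate. On these contexts the arms are tied, or nearly tied, so the greedy policy tends to select contexts aligned with its accumulated noise. The first row of the Gram matrix then becomes correlated with that noise. This lowers the estimate of the first coefficient by order $\sqrt m$ standard errors (Lemma 6). The regret is paid on a second group of contexts, for which that coefficient determines the better arm.

## 5. Conclusions and Discussions

With two arms, covariate diversity and no ties, the greedy policy attains the optimal worst-case coefficient of $\log T$ up to an absolute constant. For well-conditioned or nearly symmetric contexts, regret $O(d\log T)$ holds at every horizon. Frequent ties can cost an additional factor of $d$, and fitting the estimates in batches removes this cost without exploration.

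Some gaps remain. For $\kappa\asymp d$ and unrestricted $\rho$, the worst-case additive term lies between $d^{5/3}$ and $d^2\log d$, in units of $C_0\sigma^2$. For $\kappa\gg d$ and $p>d/\kappa$, Theorems 1 and 4 can differ by a factor $\log(1+\kappa/d)$. We have not treated more than two arms or generalized linear rewards.

## Appendix A. Useful Inequalities

**Matrix Chernoff bounds** (Tropp 2011, Theorem 3.1; Tropp 2012, Theorem 1.1). Let $Y$ be a finite sum of adapted positive semidefinite $d\times d$ matrices, each of norm at most $\kappa$. If the sum of their conditional means dominates $\mu I$ almost surely, then
$$\mathbb P(\lambda_{\min}(Y)\le\mu/2)\le d\,(2/e)^{\mu/(2\kappa)}\le d\,e^{-\mu/(7\kappa)}.$$
If the summands are independent and $\|\mathbb EY\|=\mu$, then $\mathbb P(\|Y\|\ge2\mu)\le d\,(e/4)^{\mu/\kappa}$.

**Van Trees inequality** (Gill and Levit 1995). Let a scalar parameter have an absolutely continuous prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. If a regular model has constant Fisher information $I_1$ about this parameter, then every estimator has Bayes mean squared error at least $1/(I_0+I_1)$.

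## Appendix B. Proofs of §4

Rescale rewards so that $\sigma=1$, and set $q=12/\kappa$. In all constructions, arm 1 has standard Gaussian noise, while arm 2 has $\beta_2=0$ and no noise. The greedy estimate for arm 2 is then always zero. The symbol $\pm$ denotes a fair random sign, and $U$ is uniform on $[-1,1]$.

Each construction specifies contexts of total probability at most $3/4$ and leaves at least one coordinate unused. We complete it by spreading the remaining probability uniformly over the vectors $\pm e_k$ for the unused coordinates, and setting $\beta_1^{(k)}=3/C_0$ for those coordinates. These *filler* contexts contribute at most $C_0h/3$ to the probability in Assumption 2.

A symmetric component of $p_X$ places at least half of its second moment matrix in every closed half-space through the origin. In each construction, the symmetric components together have second moment at least $(q/6)I$. On filler coordinates this follows from $1/(4d)\ge q/6$. Hence Assumption 3 holds with $\lambda_0=q/12=1/\kappa$. All entries of $\beta_1$, and all gaps $|\Delta|$, will be at most $3/C_0$ in absolute value. In particular, Assumption 1 holds.

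### B.1. Proof of Theorem 3

Let $J=\lfloor(d-1)/2\rfloor\ge d/4$ and $a=2Jq/C_0$. For each $j\le J$, with probability $q$ let
$$X=\pm(e_{2j-1}+Ue_{2j})/\sqrt2.$$
Set $(\beta_1^{(2j-1)},\beta_1^{(2j)})=\sqrt2\,(\vartheta_j,a)$, where $|\vartheta_j|\le a/2$. On this component $\Delta=\pm(\vartheta_j+aU)$. The $J$ components contribute at most $Jqh/a=C_0h/2$ to the margin probability, so the instance belongs to $\mathcal I(0)$.

Give the $\vartheta_j$ independent priors with density $(2/a)\cos^2(\pi\vartheta/a)$ on $[-a/2,a/2]$. This prior has Fisher information $4\pi^2/a^2$. Reveal the reward of arm 1 after every round, which can only reduce the optimal Bayes regret. After $t$ rounds, the data have Fisher information $qt$ about $\vartheta_j$.

The Bayes-optimal action on component $j$ uses the posterior mean $\hat\vartheta_j$ in place of $\vartheta_j$. It errs when $U$ lies between $-\vartheta_j/a$ and $-\hat\vartheta_j/a$, at expected cost $(\hat\vartheta_j-\vartheta_j)^2/(4a)$. By the van Trees inequality, the Bayes regret in round $t+1$ is at least
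$$\frac{Jq}{4a}\cdot\frac1{qt+4\pi^2/a^2}=\frac{C_0\kappa}{96\,(t+t_*)},\qquad t_*=\frac{4\pi^2}{qa^2}\le\frac{C_0^2\kappa^3}{d^2}.$$
Summing over $t=0,\dots,T-1$ proves the theorem. ∎

### B.2. The Bias of Greedy Least Squares

Let $m<d$, and let $\gamma\le1/100$ be a positive absolute constant, to be fixed in Lemma 6. Let $\zeta$ be uniform on $\{\pm1\}^m$. We use two types of *block* contexts, both supported on the first $m$ coordinates:

- With probability $mq$, the context is *balanced*: $X=\zeta/\sqrt m$.
- With probability $\gamma mq$, the context is *tilted*: $X=\zeta/\sqrt m$, conditioned on $\zeta^{(1)}=1$.

Each type has conditional second moment $I_m/m$, and their total probability is at most $13m/\kappa$. The type of each past round is included in the filtration. All other contexts vanish on coordinates $2,\dots,m$. The first $m$ coordinates of $\beta_1$ are $(H,0,\dots,0)$, with $H\ge0$.

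Consider the block contexts assigned to arm 1 by time $t$, viewed as vectors in $\mathbb R^m$. Let $V_t$ be their Gram matrix, $W_t$ the part of $V_t$ due to tilted contexts, and $\xi_t=\sum X_s\varepsilon_{1,s}$ their noise sum. The OLS fit to these observations alone is $\tilde\beta_t=He_1+V_t^{-1}\xi_t$. Let $u_t$ denote the first $m$ coordinates of the actual estimate $\hat\beta_{1,t}$. Put
$$\nu_t=qt/2,\qquad z_t=\sqrt{m\nu_t},\qquad w_t=W_te_1.$$
Write the Doob decomposition of $w_t^\top\xi_t$ as
$$w_t^\top\xi_t=\sum_{s=0}^{t-1}D_s+Q_t,$$
where $Q_t$ is a martingale. The increment at time $s+1$ is $(w_{s+1}-w_s)^\top\xi_s+w_{s+1}^\top(\xi_{s+1}-\xi_s)$, and the second summand has conditional mean zero. Therefore
$$D_s=\gamma q\sqrt m\ \mathbb E_X\big[\mathbf 1\{\text{arm 1 is played at }X\}\,X^\top\xi_s\big],\tag{7}$$
where the expectation is over a new tilted context and the coin flip.

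Call time $t$ *regular* if the full Gram matrix of arm 1 is invertible and
$$\begin{gathered}\|V_t-W_t-\nu_tI\|\le\gamma^2\nu_t,\qquad\|W_t\|\le3\gamma\nu_t,\\ z_t/2\le\|\xi_t\|\le2z_t,\qquad|\xi_t^{(1)}|\le\gamma^2z_t,\qquad|Q_t|\le\gamma^2\nu_tz_t.\end{gathered}$$

**Lemma 5.** *For $t\ge\kappa^3$, all times in $[t,2t]$ are regular with probability at least $1-C_\gamma/m$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Constants in this proof may depend on $\gamma$. Invertibility follows from Lemma 1. For each remaining condition, we bound the second moment of a martingale at time $2t$ and apply Doob's maximal inequality. We use $\nu_t\ge1$ and $\nu_t^2\ge mt$.

By symmetry, balanced contexts assigned to arm 1 contribute conditional mean $(q/2)I$ per round. Hence $V_s-W_s-\nu_sI$ is a martingale. So is $\bar W_s-2\gamma\nu_sI$, where $\bar W_s\succeq W_s$ is the Gram matrix of all tilted contexts. Both have expected squared Frobenius norm at most $2t\le2\nu_t^2/m$. This handles the two matrix conditions, and also gives $\mathbb E\|w_s\|^2\lesssim\nu_t^2$ for $s\le2t$.

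The martingale $\xi_s^{(1)}$ has second moment $O(\nu_t)=O(z_t^2/m)$.

The compensator of $\|\xi_s\|^2$ lies between $z_s^2$ and $(1+2\gamma)z_s^2$. The increments of $\|\xi_s\|^2$ have conditional second moment $O(q\|\xi_{s-1}\|^2+mq)$. Its martingale part therefore has second moment $O(\nu_tz_t^2)=O(z_t^4/m)$.

Finally, the increment of $Q$ at time $s+1$ has second moment
$$O\big(q\,\mathbb E\|\xi_s\|^2/m+q\,\mathbb E\|w_s\|^2+q\big).$$
These sum to $O(\nu_t^3)=O(\nu_t^2z_t^2/m)$. ∎

The block observations and the other observations share only the first coordinate. At a regular time, minimize the residual sum of squares of the other observations over coordinates $m+1,\dots,d$. This leaves a quadratic $v_t'x^2-2y_tx+\text{const}$ in the first coefficient $x$, with $v_t'\ge0$. Minimizing the block sum of squares over coordinates $2,\dots,m$ leaves $v_t(x-\tilde\beta_t^{(1)})^2+\text{const}$, where $v_t=1/(V_t^{-1})_{11}$. Consequently,
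$$u_t^{(1)}=\frac{v_t\tilde\beta_t^{(1)}+y_t}{v_t+v_t'},\qquad u_t-\tilde\beta_t=\big(u_t^{(1)}-\tilde\beta_t^{(1)}\big)\,v_tV_t^{-1}e_1.\tag{8}$$
Regularity gives $\|V_t/\nu_t-I\|\le4\gamma$. Hence $\nu_t/2\le v_t\le2\nu_t$ and $\|v_tV_t^{-1}e_1\|\le2$.

**Lemma 6.** *If $\gamma$ is a sufficiently small absolute constant, the following holds. Suppose that $t\ge1/\gamma$, and that every time $s\in[\gamma t,t]$ is regular and satisfies*
$$\max\Big\{H,\ \frac{|y_s|}{\nu_s+v_s'}\Big\}\le\gamma^2\sqrt{m/\nu_s}.\tag{9}$$
*Then $\tilde\beta_t^{(1)}\le-(\gamma/10)\sqrt{m/\nu_t}$.*

*Proof.* Constants in this proof do not depend on $\gamma$. For $s\in[\gamma t,t]$, expanding $(V_s/\nu_s)^{-1}$ to first order gives
$$\nu_s\tilde\beta_s=\xi_s-W_s\xi_s/\nu_s+O(\gamma^2z_s),\tag{10}$$
with the error measured in Euclidean norm. In particular, $\|\nu_s\tilde\beta_s-\xi_s\|$ and $\nu_s|\tilde\beta_s^{(1)}|$ are $O(\gamma z_s)$. By (8) and (9), it follows that
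$$\|\nu_su_s-\xi_s\|=O(\gamma z_s).$$

Arm 1 is played when $X^\top u_s>0$, and is not played when $X^\top u_s<0$. Checking signs gives
$$\mathbf 1\{\text{arm 1 is played at }X\}\,X^\top\xi_s\ge(X^\top\xi_s)_+-|X^\top(\xi_s-\nu_su_s)|.$$
For tilted $X$ and fixed $v$, the variable $|X^\top v|$ has the same law as $|\zeta^\top v|/\sqrt m$. Its mean lies between $\|v\|/\sqrt{3m}$ and $\|v\|/\sqrt m$, by Hölder's inequality and $\mathbb E(\zeta^\top v)^4\le3\|v\|^4$. Also, $\mathbb E_X[X^\top v]=v^{(1)}/\sqrt m$. Using $x_+=(|x|+x)/2$ in (7), we obtain
$$D_s\ge\gamma q\Big(\tfrac14\|\xi_s\|-|\xi_s^{(1)}|-\|\xi_s-\nu_su_s\|\Big)\ge\gamma qz_s\big(\tfrac18-O(\gamma)\big).$$

Let $t'=\lceil\gamma t\rceil$. Comparison with an integral gives $\sum_{s=t'}^{t-1}qz_s\ge\nu_tz_t$. By regularity, each of $|w_{t'}^\top\xi_{t'}|$, $|Q_{t'}|$ and $|Q_t|$ is $O(\gamma^2\nu_tz_t)$. Therefore, for small $\gamma$,
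$$w_t^\top\xi_t\ge\gamma\nu_tz_t\big(\tfrac18-O(\gamma)\big).$$
The first coordinate of (10) now gives $\nu_t\tilde\beta_t^{(1)}\le-\gamma z_t(1/8-O(\gamma))$. This proves the claim when $\gamma$ is small enough. ∎

From now on $\gamma$ is fixed.

### B.3. Proof of Theorem 4

Let $m=\min\{d-2,\lfloor\kappa p/13\rfloor\}$. If $m$ is below an absolute constant, then $\min\{d,1+\kappa p\}\lesssim1$ and Theorem 3 suffices. We may therefore assume that $m$ is large, in which case $m\gtrsim\min\{d,1+\kappa p\}$.

Use the block of §B.2 with $H=0$, so that all block contexts are ties. With probability $q$, add the *target* context
$$X=\pm(e_1+Ue_{m+1})/\sqrt2,$$
and set $\beta_1^{(m+1)}=\sqrt2\,a$ with $a=2q/C_0$. Target contexts have gap $\pm aU$ and contribute at most $C_0h/2$ to the margin probability. After adding the filler, the instance belongs to $\mathcal I(p)$.

Let $V_s'$ and $\xi_s'$ be the two-dimensional Gram matrix and noise sum of the target contexts assigned to arm 1. Then
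$$v_s'=1/(V_s'^{-1})_{11},\qquad y_s=v_s'\,(V_s'^{-1}\xi_s')^{(1)}.$$
By symmetry and the martingale strong law, $V_s'/\nu_s\to\operatorname{diag}(1/2,1/6)$ almost surely. Thus eventually $v_s'\le\nu_s$ and $|y_s|\le10\|\xi_s'\|$. Doob's inequality gives $\mathbb E\max_{s\le t}\|\xi_s'\|^2\lesssim\nu_t$.

Apply Lemma 5 to a bounded number of dyadic intervals covering $[\gamma t,t]$. As $t\to\infty$, with probability $1-O(1/m)-o(1)$, every $s\in[\gamma t,t]$ is regular and satisfies $v_s'\le\nu_s$ and $|y_s|\le\gamma^2z_s$. On this event, Lemma 6 and (8) give
$$\hat\beta_{1,t}^{(1)}\le\frac{-\gamma z_t/20+\gamma^2z_t}{3\nu_t}\le-\frac\gamma{75}\sqrt{m/\nu_t}.$$
By Lemmas 1 and 2, $\|\hat\beta_{1,t}-\beta_1\|\le a$ with probability tending to one. For large $m$ and all sufficiently large $t$, both conclusions hold with probability at least $1/2$.

When they hold, $0<\hat\beta_{1,t}^{(m+1)}<3a$. The policy therefore errs on every target context with $0<U<|\hat\beta_{1,t}^{(1)}|/(3a)$. The conditional expected regret of the next round is at least
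$$\frac q2\int_0^{|\hat\beta_{1,t}^{(1)}|/(3a)}a\,x\,dx=\frac{C_0}{72}\big(\hat\beta_{1,t}^{(1)}\big)^2\gtrsim\frac{C_0\kappa m}t.$$
Summing over $t$ proves the theorem. ∎

### B.4. Proof of Theorem 5

Let $m=\lfloor\min\{d-1,(\kappa/13)^{2/3}\}\rfloor$ and $H=3/C_0$. Use the block of §B.2, place an atom of probability $1/2$ at $X=e_1$, and add the filler.

The block has probability at most $m^{-1/2}$ and gap $H/\sqrt m$. The atom and the filler have gap $H$. Hence the margin probability is at most $2C_0h/3$, and the instance belongs to $\mathcal I(0)$.

Set
$$t_1=\lceil H^{-2}\rceil,\qquad T=\Big\lfloor\frac{\gamma^4m}{2qH^2}\Big\rfloor.$$
For large $d$, the hypotheses give $\gamma t_1\ge\kappa^3$ and $6t_1\le T\le d\tau$. Moreover, $H\le(\gamma^2/2)\sqrt{m/\nu_s}$ for all $s\le T$.

Let $n_s$ count the times the atom has been assigned to arm 1. Let $Z_n$ be the sum of the first $n$ noise values observed at those times, extended by independent Gaussian variables if necessary. Then $Z$ is a standard Gaussian random walk, and
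$$v_s'=n_s,\qquad y_s=n_sH+Z_{n_s}.$$
Doob's inequality on dyadic ranges of $n+\nu$ gives
$$\mathbb E\sup_{n\ge0}\frac{Z_n^2}{(n+\nu)^2}\lesssim\frac1\nu\qquad(\nu\ge1).$$
Together with Lemma 5, this shows that regularity and (9) hold throughout any given interval $[t,2t]\cap[\gamma t_1,T]$ with $t\ge\gamma t_1$, except with probability $O(1/m)$.

Only $O(\log\kappa)$ such intervals are needed to cover $[\gamma t_1,T]$. Since $\kappa\le d^2$ and $m\gtrsim d^{2/3}$, Lemma 6 shows that for large $d$, with probability at least $0.99$,
$$\tilde\beta_t^{(1)}<0\quad\text{for all }t\in[t_1,T].\tag{11}$$
The event $t_1H+Z_{t_1}<0$ has probability at least $0.13$, because $H\sqrt{t_1}\le1.1$. With probability at least $0.99$, the atom appears at least $T/3$ times by round $T$. Thus all three events hold with probability at least $0.1$.

On their intersection, suppose that $n_t=t_1$ for some $t\le T$. Then $t\ge t_1$ and $y_t<0$, so (8) and (11) give $u_t^{(1)}<0$. The atom cannot be assigned to arm 1 in round $t+1$. It follows that $n_T\le t_1$.

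Arm 1 is better at the atom by $H$. Therefore
$$R_T\ge0.1\,H\,(T/3-t_1)\gtrsim HT\asymp C_0\kappa m,$$
and $m\asymp\min\{d,\kappa^{2/3}\}$ completes the proof. ∎
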